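\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ER}{\texorpdfstring{\ensuremath{\exists\R}}{ER}}
\newcommand{\NP}{\texorpdfstring{\ensuremath{\mathsf{NP}}}{NP}}
\newcommand{\Gap}[1]{\ensuremath{\textnormal{\textsc{Gap-Train}}_{#1}}}
\newcommand{\ETRINV}{\textnormal{\textsc{ETR-Inv}}}
\DeclareMathOperator{\ReLU}{ReLU}
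\DeclareMathOperator{\wid}{width}

\title{Training Fully Connected Neural Networks\\ is \ER-Complete Until the Width Doubles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bertschinger, Hertrich, Jungeblut, Miltzow and Weber [NeurIPS 2023] proved that it is \ER-complete to decide whether a two-layer ReLU network with two inputs, two outputs and $m$ hidden neurons can fit given data exactly. We determine how many spare neurons this hardness survives. For every fixed $1\le\rho<2$, it is \ER-complete to distinguish data that can be fit with $m$ hidden neurons from data that cannot be fit with $\rho m$. This holds with two inputs, two outputs and only three labels, down from thirteen. The factor is optimal unless $\NP=\ER$, because the problem is in \NP{} for $\rho=2$. The same threshold governs irrational weights: working over a field that omits a prescribed algebraic number can increase the necessary width by any factor below two, while doubling the width always makes rational weights sufficient.
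\end{abstract}

\section{Introduction}

Training a neural network means choosing real parameters so that the network reproduces given data. This task can be as hard as solving arbitrary systems of polynomial equations over the reals, that is, complete for the class \ER. Abrahamsen, Kleist and Miltzow~\cite{AKM} showed this for specially designed architectures. Bertschinger, Hertrich, Jungeblut, Miltzow and Weber~\cite{BHJMW} extended it to fully connected two-layer ReLU networks with two inputs and two outputs.

The latter proof depends on an exact count. The network receives just as many hidden neurons as the gadgets need, so every neuron has a prescribed job, and the analysis does not cover a network with even one more. Yet the width is chosen by the user, who can simply increase it. This leaves open whether the algebraic difficulty of training is an effect of a tight budget that a few spare neurons would remove.

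We show that the difficulty persists up to twice the optimal width. For every $\rho<2$, it is \ER-hard to tell whether $m$ hidden neurons suffice or $\rho m$ are too few. We keep two inputs and two outputs, and we use only three labels.

At the factor two the picture changes. A network of width $2m$ can give each output its own $m$ neurons, and training a single output is in \NP{} by the work of Arora, Basu, Mianjy and Mukherjee~\cite{ABMM}. Our result says that this naive use of extra width is optimal: unless $\NP=\ER$, no smaller factor admits polynomial-size certificates of any kind.

Since almost half of the neurons may now be placed at will, we cannot force the shape of the whole function. Instead, we arrange many copies of one construction so that an intended neuron serves a great number of them, while any other neuron disturbs only a few.

\paragraph{Outline}
Section~\ref{sec:prelim} defines the problem and Section~\ref{sec:results} states the results. Their scope is discussed in Section~\ref{sec:discussion}, and earlier work in Section~\ref{sec:related}. After an informal overview in Section~\ref{sec:ideas}, we prove membership, hardness and algebraic universality in Sections~\ref{sec:membership}, \ref{sec:hardness} and~\ref{sec:universality}.

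\section{Preliminaries}\label{sec:prelim}

\paragraph{Neural Networks}
We use the same model as~\cite{BHJMW}.

\begin{definition}
A \emph{network} with $d$ inputs, $t$ outputs and \emph{width} $m$ computes a function
\[
f\colon\R^d\to\R^t,\qquad f(p)=\sum_{i=1}^m c_i\,\ReLU(\langle a_i,p\rangle+b_i),
\]
where $a_i\in\R^d$, $b_i\in\R$, $c_i\in\R^t$ and $\ReLU(x)=\max\{0,x\}$. The summands are its \emph{neurons}. It is a network \emph{over} a subfield $\F\subseteq\R$ if all its parameters lie in $\F$.
\end{definition}

A \emph{data set} is a finite set $D\subseteq\Q^d\times\Q^t$ of points with \emph{labels}. A function \emph{fits} $D$ if it maps each point to its label. Let $\wid_\F(D)$ be the least width of a network over $\F$ that fits $D$, and let $\wid(D)=\wid_\R(D)$.

\begin{definition}
For a fixed $\rho\ge1$, the promise problem \Gap{\rho} is the following.
\begin{description}[nosep]
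\item[Input:] A data set $D$ and a positive integer $m$ in unary.
\item[Yes-instances:] $\wid(D)\le m$.
\item[No-instances:] $\wid(D)>\rho m$.
\end{description}
\end{definition}

For $\rho=1$, this is the problem \textsc{Train-F2NN} of~\cite{BHJMW} with ReLU activation and target error zero.

\paragraph{Existential Theory of the Reals}
A language belongs to \ER{} if it has a polynomial-time many-one reduction to the question whether a Boolean combination of polynomial equations and inequalities with integer coefficients has a real solution. We have $\NP\subseteq\ER\subseteq\mathsf{PSPACE}$~\cite{Canny}, and $\NP\ne\ER$ is a standard conjecture; see~\cite{SCM} for a survey. A promise problem lies in a class if some language in that class contains all yes-instances and no no-instance. Hardness reductions must respect the promise.

\section{Results}\label{sec:results}

Our main theorem locates the threshold for networks with two outputs.

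\begin{theorem}\label{thm:main}
For every $1\le\rho<2$, the problem \Gap{\rho} is \ER-complete, even if
\begin{itemize}[nosep]
\item the network has two inputs and two outputs,
\item every label is $(0,0)$, $(1,0)$ or $(0,1)$, and
\item all points have integer coordinates of absolute value polynomial in $|D|$.
\end{itemize}
For every $\rho\ge2$, the problem \Gap{\rho} with two outputs and any number of inputs is in \NP.
\end{theorem}

The new content is the hardness. The second statement is a short consequence of~\cite{ABMM} and shows that the first is tight.

The main theorem of~\cite{BHJMW} is the case $\rho=1$, with thirteen labels and a number of data points linear in $m$. We can trade our gap for this last property, so that all its restrictions hold together with three labels.

\begin{corollary}\label{cor:linear}
\Gap{1} is \ER-complete under the restrictions of Theorem~\ref{thm:main} and the further restriction $|D|\le5m$.
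\end{corollary}

It is also shown in~\cite{BHJMW} that a network of optimal width may require any prescribed real algebraic number. We determine the worst-case cost of avoiding that number.

\begin{theorem}\label{thm:fields}
For every real algebraic number $\alpha$ and every $1\le\rho<2$, there is a data set $D\subseteq\Z^2\times\{(0,0),(1,0),(0,1)\}$ such that
\[
\wid_\F(D)>\rho\cdot\wid_{\Q(\alpha)}(D)
\]
for all fields $\F\subseteq\R$ with $\alpha\notin\F$. On the other hand, $\wid_\Q(D)\le2\wid(D)$ for every data set with two outputs.
\end{theorem}

\section{Discussion}\label{sec:discussion}

We explain what these statements imply and where they stop.

\paragraph{Implications for Algorithms}
Suppose that an algorithm guesses polynomially many bits, such as activation patterns, and then solves a linear program or does any other polynomial-time computation. With width $2m$, such an algorithm can fit every two-output data set of width $m$. Unless $\NP=\ER$, none can do so with width $1.99m$. A gap that is merely \NP-hard would not exclude these algorithms. For algorithms that return rational weights, Theorem~\ref{thm:fields} gives the same barrier unconditionally.

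\paragraph{Number of Output Labels}
With only two labels $y_0\ne y_1$, one spare neuron already suffices for a short certificate. Indeed, take a rational linear functional $\ell$ with $\ell(y_1-y_0)=1$. If $f$ has width $m$ and fits the data, then by Proposition~\ref{prop:rational} below some rational one-output network $g$ of width at most $m$ and polynomial size agrees with $\ell\circ f$ on the data. The function $y_0+(g-\ell(y_0))(y_1-y_0)$ fits the data and needs only one additional, constant neuron. In this sense three labels are optimal.

The complexity of training with one-hot labels is raised as a question in~\cite{BHJMW}. Replacing each label $(y_1,y_2)$ by $(y_1,y_2,1-y_1-y_2)$ increases the width by zero or one, and our yes-instances have a neuron to spare (Proposition~\ref{prop:main}). So \Gap{\rho} is \ER-complete for all $\rho<2$ already for three one-hot classes in the plane.

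\paragraph{Number of Input and Output Neurons}
Appending zero coordinates extends the hardness to all $d,t\ge2$. Proposition~\ref{prop:rational} gives membership in \NP{} for $\rho\ge\min\{t,d+1\}$. For $t\ge3$, we do not know the complexity in the range $2\le\rho<\min\{t,d+1\}$.

\paragraph{Number of Data Points and Target Error}
Our gap instances have polynomially many data points in terms of $m$. We obtain a linear number only for $\rho=1$. All our results concern exact fitting, and we make no claim about training with an additive tolerance.

\section{Related Work}\label{sec:related}

\paragraph{Complexity of Neural Network Training}
The closest work is~\cite{BHJMW}. We take three ideas from it: gadgets occupy stripes in the plane, a data point where stripes cross imposes a linear equation, and nonlinearity arises because two outputs share their breaklines. Froese and Hertrich~\cite{FH} proved \NP-hardness for two inputs and one output. Doron-Arad and Mossel~\cite{DM} restrict the parameters to rationals of polynomial length, in which case ReLU training is \NP-complete. For two layers and two outputs, our results show that this restriction costs a factor of two in width in the worst case.

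\paragraph{Gap Problems and \ER}
Stade~\cite{Stade} recently proved a PCP theorem for the existential theory of the reals. Dorfer, Hahn, Kirn, Miltzow and Vogtenhuber~\cite{DHKMV} study hardness of approximation in \ER{} for collinearity constraints, order types and stretchability. These works concern gaps in the fraction of satisfiable constraints. We do not use a PCP theorem, and we know of no earlier \ER-hard gap for the width of a network.

\paragraph{Origins of the Techniques}
Expressing arithmetic by parallel vectors is a variant of von Staudt's constructions. Combining many multiplications into one polynomial identity is the idea behind the quadratic arithmetic programs of Gennaro, Gentry, Parno and Raykova~\cite{GGPR}; see also~\cite{HPS} for gap amplification for quadratic equations. Difference operators are a classical tool for separating sums of ridge functions~\cite{Pinkus}. The point set in Lemma~\ref{lem:sites} is a generic projection of the set of balanced tripartitions, which is familiar from~\cite{CW}.

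\section{Proof Ideas}\label{sec:ideas}

\paragraph{Variables and Tests}
Our variables are vectors in $\R^2$, with one coordinate per output. Consider a piecewise linear function $\R\to\R^2$ that leaves the value zero with slope $u$ and later returns to zero with slope $v$. If $u$ and $v$ point in opposite directions, one breakpoint is enough. Otherwise two are needed. This \emph{test} is the source of the factor two.

\paragraph{Creating a Gap}
Linear equations together with tests can express any polynomial system. Using interpolation, we arrange that an unsatisfiable system makes almost all tests fail, provided the linear equations hold exactly. We then repeat every test so often that the neurons needed for the linear equations are negligible.

\paragraph{Linear Dependencies}
The equations are encoded in a finite pattern of data points, the \emph{template}. It uses vertical, horizontal and diagonal lines. Extra neurons that follow these directions cannot violate the equations, although a slight tilt lets a variable vary with the position. We show that such a variable is a polynomial of a simple form, and that this freedom does not make a failed test cheaper.

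\paragraph{Reduction}
A few neurons in other directions can defeat the template. We therefore place a copy of it at each point of a set $S$. Each line in one of our three directions contains either no point or very many points of $S$, and any other line contains at most two. Even twice the intended number of neurons then leaves most copies undisturbed, and counting neurons in those copies gives the lower bound.

\section{\ER- and \NP-Membership}\label{sec:membership}

The condition $\wid(D)\le m$ is in \ER~\cite{AKM,BHJMW}, so \Gap{\rho} is in \ER{} for every $\rho\ge1$. The last sentences of Theorems~\ref{thm:main} and~\ref{thm:fields} follow from the next proposition, since a rational network can be evaluated in polynomial time.

\begin{proposition}\label{prop:rational}
Let $D$ have $d$ inputs and $t$ outputs, and let $\wid(D)\le m$. Then $D$ is fit by a rational network of width at most $\min\{t,d+1\}\cdot m$ whose encoding length is polynomial in $m$ and that of $D$.
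\end{proposition}

\begin{proof}
We use the standard size bounds for rational polyhedra~\cite[Chapter~10]{Schrijver}. For each neuron of a fitting network and each data point $p$, record one valid inequality $\langle a_i,p\rangle+b_i\ge0$ or $\langle a_i,p\rangle+b_i\le0$. These inequalities define a rational cone $C_i\subseteq\R^{d+1}$ containing $(a_i,b_i)$. On $C_i$, the value of the ReLU at each data point is linear in $(a_i,b_i)$.

For the bound $tm$, treat each output separately, as in~\cite{ABMM}. After rescaling $(a_i,b_i)$, all weights into this output are $\pm1$. With these signs fixed, fitting the output subject to $(a_i,b_i)\in C_i$ is a feasible linear program, which has a rational solution of polynomial length. Put the $t$ resulting networks side by side.

For the bound $(d+1)m$, note that $C_i$ is generated by integer vectors of polynomial length. By Carath\'eodory's theorem, $(a_i,b_i)$ is a nonnegative combination of at most $d+1$ of them. Replace neuron $i$ by neurons with these parameters. The output weights then have to satisfy a feasible rational linear system.
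\end{proof}

\section{\ER-Hardness}\label{sec:hardness}

Section~\ref{sec:geometry} collects geometric facts, and Section~\ref{sec:preparing} introduces an algebraic gap problem. We build and analyze the template in Section~\ref{sec:gadgets} and arrange its copies in Section~\ref{sec:global}. From now on $d=t=2$, $e_1=(1,0)$ and $e_2=(0,1)$.

\subsection{Geometry of Two-Layer Neural Networks}\label{sec:geometry}

The \emph{breakline} of a neuron with $a_i\ne0$ is the line $\langle a_i,p\rangle+b_i=0$. A neuron with $a_i=0$ is constant and has no breakline. A neuron is affine on its breakline and on every convex set that avoids it. Restricted to any line, it has at most one \emph{breakpoint}, that is, a point where the slope changes.

A \emph{profile} is a continuous piecewise linear function $g\colon\R\to\R^2$ with bounded support. If its slope changes by $c_i$ at the breakpoint $x_i$, then $g(x)=\sum_i c_i\ReLU(x-x_i)$. Hence a profile composed with an affine function $\R^2\to\R$ needs at most one neuron per breakpoint.

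Let $\pi_1(x,y)=x$, $\pi_2(x,y)=y$ and $\pi_3(x,y)=x+y$. For $i\in\Z$, the line $\pi_j=i$ is the \emph{$j$-track} with \emph{index} $i$. We call it vertical, horizontal or diagonal for $j=1,2,3$, respectively. A line \emph{crosses} a track if they have exactly one common point.

\begin{observation}\label{obs:squares}
Let $s,s',s''\in\Z^2$ differ by at most $\Delta\ge1$ in each coordinate, let $B>0$, and let $\Omega\ge20B\Delta$. If a line meets all three translates of $[-B,B]^2$ by $\Omega s$, $\Omega s'$ and $\Omega s''$, then $s,s',s''$ are collinear.
\end{observation}

\begin{proof}
Choose a point of the line in each square and divide by $\Omega$. This shows that the matrix $(s'-s,\,s''-s)$ becomes singular after changing each entry by at most $\eta=1/(10\Delta)$. Its determinant is therefore an integer of absolute value at most $4\Delta\eta+2\eta^2<1$.
\end{proof}

\subsection{Preparing the Reduction}\label{sec:preparing}

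An instance of \ETRINV{} is a list of equations of the forms $X=1$, $X+Y=Z$ and $XY=1$. It asks for a solution with all variables in $[\frac12,2]$.

\begin{theorem}[\cite{AAM}]\label{thm:etrinv}
\ETRINV{} is \ER-complete.
\end{theorem}

We first translate it into a problem about vectors.

\begin{definition}
A \emph{vector system} $\Sigma$ consists of a finite set $V$ of variables, linear equations $\sum_{a\in V}q_au_a=v$ with $q_a\in\Q$ and $v\in\Q^2$, and a list of $T\ge1$ \emph{tests} $(a,b)\in V^2$. A \emph{solution over} $\F$ is a family of vectors $u_a\in\F^2$ satisfying the equations. It \emph{passes} the test $(a,b)$ if $u_b=-\kappa u_a$ for some $\kappa>0$, and \emph{fails} it otherwise. It is \emph{tame} if it passes every test with some $\kappa\in[\frac12,2]$.
\end{definition}

We also write tests as pairs of rational linear combinations of variables. This is shorthand for introducing two new variables and their defining equations. Throughout, $\eps$ is the reciprocal of a positive integer, and running times are polynomial in the input length and $1/\eps$.

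\begin{lemma}\label{lem:gap}
From an \ETRINV{} instance and $\eps$, one can compute a vector system with $T$ tests in polynomial time such that:
\begin{itemize}[nosep]
\item for a yes-instance, there is a tame solution over $\R$;
\item for a no-instance, every solution over $\R$ passes at most $\eps T$ tests.
\end{itemize}
\end{lemma}

\begin{proof}
Replace each range constraint on a variable $X$ by the equations $X_1=X-\frac12$, $X_2=2-X$, $X_1X_2=X_3$ and $X_4X_4=X_3$ in four new variables. Replace $XY=1$ by $XY=Z$ and $Z=1$ for a new variable $Z$. We obtain an equivalent system of linear equations and products $XY=Z$. Every real solution of it has all entries in $[-2,2]$.

For each scalar $X$, introduce vector variables $h_X$ and $v_X$. Translate each linear equation $\sum q_XX=q$ into $\sum q_Xh_X=qe_1$. Form a list $(p_1,p_1'),\dots,(p_k,p_k')$ containing the pairs
\[
(e_1,h_X),\qquad(e_2,v_X),\qquad(e_1+e_2,\ h_X+v_X)
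\]
for each $X$, and the pair $(e_1+v_Y,\ h_X+v_Z)$ for each product $XY=Z$. The first three pairs have determinant zero exactly if $h_X=(X,0)$ and $v_X=(0,X)$ for some real number $X$. The last pair then has determinant $Z-XY$.

Now introduce vector variables for the coefficients of polynomials $P,Q\colon\R\to\R^2$ of degrees at most $k-1$ and $2k-2$. Add the linear equations $P(i)=p_i$ and $Q(i)=p_i'$ for $i=1,\dots,k$. With $T=3k/\eps$ and $\delta=1/(4kT^{k-1})$, the tests are
\[
\bigl(P(s),\ -P(s)-\delta Q(s)\bigr),\qquad s=1,\dots,T.
\]

Given a solution of the scalar system, set $h_X=(X,0)$ and $v_X=(0,X)$. Then $p_i'=\kappa_ip_i$ with $|\kappa_i|\le2$. Let $P$ and $\kappa$ be the polynomials of degree less than $k$ with $P(i)=p_i$ and $\kappa(i)=\kappa_i$, and let $Q=\kappa P$. Lagrange's formula gives $|\kappa(s)|\le2kT^{k-1}$ for $1\le s\le T$. So test $s$ is passed with factor $1+\delta\kappa(s)\in[\frac12,\frac32]$.

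Conversely, if test $s$ is passed, then $\det(P(s),Q(s))=0$. This determinant is a polynomial in $s$ of degree less than $3k=\eps T$. If more than $\eps T$ tests are passed, it vanishes identically. Then $\det(p_i,p_i')=0$ for all $i$, and the scalar system has a solution.
\end{proof}

\paragraph{Normal Form}
For each variable $a$ occurring in a test and each $j\in\{-4,\dots,4\}$, we add a variable named $ja$ with the equation $u_{ja}=ju_a$. We then reduce all equations to \emph{additions} $u_a+u_b=u_c$ and two \emph{pins}, which set two new variables to $e_1$ and $e_2$. To do so, create a zero variable by $u_z+u_z=u_z$. After clearing denominators and moving terms, each equation compares two nonnegative integer combinations of variables. Compute both sides by repeated doubling and adding, and equate them by an addition involving $u_z$. This takes polynomial time, and solutions over any field extend uniquely to the new variables.

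The following proposition is the core of the paper. Its proof occupies the next two subsections.

\begin{proposition}\label{prop:main}
From a vector system $\Sigma$ with $T$ tests and $\eps$, one can compute in polynomial time an integer $m$ and a data set $D$ satisfying the restrictions of Theorem~\ref{thm:main}, such that for every field $\F\subseteq\R$:
\begin{enumerate}[label=(\alph*),nosep]
\item if $\Sigma$ has a tame solution over $\F$, then $\wid_\F(D)\le m-1$;
\item if every solution over $\F$ passes at most $\eps T$ tests, then $\wid_\F(D)>(2-6\eps)m$.
\end{enumerate}
\end{proposition}

\subsection{Gadgets and Constraints}\label{sec:gadgets}

Let $\Sigma$ be in normal form, with $A$ additions. Set
\[
K=21A+15|V|+4T,\qquad R=2K/\eps.
\]
The number $K$ will bound the overhead, and the even number $R$ is how often each test is repeated.

\subsubsection{The Template}

We assign variables to some tracks. Such a track is a \emph{wire} for its variable.

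\begin{description}
\item[Addition gadgets.] Let $u_a+u_b=u_c$ be the $h$-th addition, $1\le h\le A$. The vertical tracks $2h,2h+1$ are wires for $c$. The horizontal tracks $2h,2h+1$ are wires for $a$. The diagonal tracks $4h,4h+1,4h+2$ are wires for $b$.

\item[Test gadgets.] A test $(a,b)$ receives integer \emph{centers} $n_i=n_0+12i$ for $i=0,\dots,R$. For $-4\le j\le4$, the vertical track $n_i+j$ is a wire for $ja$ if $i$ is even, and for $jb$ if $i$ is odd. The other vertical tracks between $n_0$ and $n_R$ are \emph{blank}. We place the intervals $[n_0-5,n_R+5]$ of the tests one after another, disjointly, to the right of $2A+1$.

\item[Reference wires.] Let $W\ge3|V|$ be the least integer such that $[1,W]$ contains all indices and intervals used so far. Each variable receives three vertical and two horizontal \emph{reference wires} of its own, with indices in $[W+1,2W]$.
\end{description}

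A track that is neither a wire nor blank is \emph{null}. In particular, all tracks with index outside $[1,2W]$ are null, and so are all diagonal tracks with index above $W$. Note that $W\ge12RT$. Let $B=4W+5$ and call $[-B,B]^2$ the \emph{window}. The \emph{template} consists of the following data points.

\begin{description}
\item[Background points.] Every integer point of the window that lies on three null tracks, with label $(0,0)$.
\item[Copy points.] Every intersection of a vertical wire with a horizontal reference wire for the same variable, and every intersection of a horizontal or diagonal wire with a vertical reference wire for the same variable, with label $(0,0)$.
\item[Addition points.] The points $\{2h,2h+1\}^2$ for $1\le h\le A$, with label $(0,0)$.
\item[Pin points.] For each pin $u_a=e_i$, the points with $y\in\{2W+1,2W+2\}$ on the vertical reference wires for $a$, with label $e_i$.
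\end{description}

The third track through a copy point is null: it is either diagonal with index in $[W+1,4W]$, or horizontal with index in $[1-2W,-1]$. The horizontal and diagonal tracks through a pin point are null too, with indices in $[2W+1,4W+2]$. All these indices lie in $[-B,B-3]$, and all data points lie in the window. The four kinds of points lie on zero, two, three and one wires, respectively, so no point has two labels.

\begin{lemma}\label{lem:fit}
If $\Sigma$ has a tame solution over $\F$, then there are profiles $g_1,g_2,g_3$ supported in $[0,2W+1]$ such that $\sum_jg_j\circ\pi_j$ fits the template. Together they have at most $RT+K$ breakpoints, and their breakpoints and slopes are defined over $\F$.
\end{lemma}

\begin{proof}
If the $j$-track $i$ is null, set $g_j(i)=0$. If it is a wire for $c$, set $g_j(i)=u_c$ for $j=1$ and $g_j(i)=-u_c$ for $j=2,3$. These values fit all four kinds of points. Interpolate linearly between consecutive integers, except for $g_1$ on the intervals $[n_0-4,n_R+4]$ of the tests.

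Consider a test with $u_b=-\kappa u_a$ and $\kappa\in[\frac12,2]$. We may assume $\kappa\in\F$, taking $\kappa=1$ if $u_a=0$. The values prescribed around $n_i$ are those of $(x-n_i)u_a$ for even $i$ and of $(x-n_i)u_b$ for odd $i$. The affine functions for $i$ and $i+1$ agree at $x=n_i+\theta$, where $\theta=12\kappa/(1+\kappa)$ for even $i$ and $\theta=12/(1+\kappa)$ for odd $i$. In both cases $4\le\theta\le8$, so switching functions there respects all prescribed values.

Each test thus needs at most $R$ inner breakpoints and four at its ends. Each of the $7A+5|V|$ remaining wires needs at most three.
\end{proof}

\subsubsection{Null Tracks}

For the converse, we must handle more general functions than sums of profiles. Fix a field $\F\subseteq\R$.

\begin{definition}
A \emph{decomposition} is a triple of functions $G_1,G_2,G_3$ from the window to $\R^2$ whose sum fits the template, such that each $G_j$ is affine along every $j$-track and maps integer points to $\F^2$. It is \emph{clean} if each $G_j$ vanishes on all null $j$-tracks with index in $[-B,B-3]$.
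\end{definition}

A \emph{band} is a rectangle $[i,i+3]\times[-B,B]$ with $i\in\Z$ and $-B\le i\le-3$. A single band on which $G_1$ is affine lets us control all null tracks that matter.

\begin{lemma}\label{lem:clean}
If $(G_1,G_2,G_3)$ is a decomposition and $G_1$ is affine on some band, then there is a clean decomposition whose first function differs from $G_1$ by an affine function.
\end{lemma}

\begin{proof}
We repeatedly use that $G_j$ vanishes on a $j$-track once it vanishes at two of its points. Move an affine function from $G_1$ to $G_2$ so that $G_1$ vanishes on the band.

Let $\partial G(p)=G(p+(1,0))-G(p)$ and $\nabla G(p)=G(p+(1,-1))-G(p)$. At integer points we have $\partial^2G_2=0$ and $\nabla^2G_3=0$ wherever these are defined. All integer points of $[-B,0]^2$ are background points, and the two operators commute. Hence
\[
\partial^2\nabla^2G_1(x,y)=0\qquad\text{for integers }-B\le x\le-4,\quad -B+2\le y\le0.
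\]
This equation involves the five vertical tracks $x,\dots,x+4$. The outer two contribute only $G_1(x,y)$ and $G_1(x+4,y-2)$, each with coefficient one. So if $G_1$ vanishes on four consecutive tracks, it vanishes on the next one to either side, as long as all indices lie in $[-B,0]$. Starting from the band, we find that $G_1$ vanishes on all vertical tracks with index in $[-B,0]$.

Let $C$ be the function that agrees with $G_2$ on the tracks $y=0$ and $y=-1$ and is a combination of $1$, $y$, $x+y$ and $y(x+y)$ with coefficients in $\F^2$. It is affine along horizontal and along diagonal lines, so we may replace $G_2,G_3$ by $G_2-C,G_3+C$. On the integer points of $[-B,0]^2$ we have $G_2=-G_3$, and hence $\nabla^2G_2=0$. This recurrence involves three consecutive horizontal tracks. Starting from $y=0,-1$, it shows that $G_2$ vanishes on all horizontal tracks with index in $[-B,0]$. Consequently, $G_3$ vanishes on all diagonal tracks with index in $[-B,-1]$.

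A null vertical track with index in $[1,B-2]$ contains background points at $y=-B$ and $y=-B+1$. There $G_2$ and $G_3$ vanish, so $G_1$ vanishes on the track. The symmetric argument covers the null horizontal tracks with index in $[1,B-2]$. Finally, a null diagonal track with index in $[0,B-3]$ contains background points at $x=B-3$ and $x=B-2$. There $G_1$ and $G_2$ vanish, so $G_3$ vanishes on the track.
\end{proof}

\subsubsection{Linear Constraints: Copying and Addition}

Call a function $\R^2\to\R^2$ \emph{bi-affine} if it is a combination of $1,x,y,xy$ with vector coefficients. Such a function is determined by its values at the corners of an axis-parallel rectangle.

\begin{lemma}\label{lem:linear}
For every clean decomposition there are bi-affine functions $U_c$, $c\in V$, with coefficients in $\F^2$ such that:
\begin{itemize}[nosep]
\item $G_1=U_c$ on every vertical wire for $c$;
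\item for every $p\in\R^2$, the vectors $U_c(p)$ form a solution of $\Sigma$.
\end{itemize}
\end{lemma}

Thus the copies of a variable need not have equal values, but the equations hold at every position. No bound on the number of neurons is needed here.

\begin{proof}
Let $U_c$ be the bi-affine function that equals $-G_2$ on the two horizontal reference wires for $c$. By cleanness, only wires contribute at copy and pin points.

A vertical wire for $c$ has two copy points at which $G_1=U_c$. Both functions are affine along the wire, so they agree on all of it. In particular, this holds for the three vertical reference wires. A horizontal or diagonal wire for $c$ therefore has three copy points at which $G_2=-U_c$ or $G_3=-U_c$, respectively. Both sides have degree at most two along the wire, so they agree on all of it.

For an addition $u_a+u_b=u_c$, it follows that $U_c-U_a-U_b$ vanishes at the four addition points, and hence everywhere. For a pin $u_a=e_i$, the function $U_a-e_i$ vanishes at the pin points, and hence everywhere.
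\end{proof}

\subsubsection{The Cost of a Failed Test}

\begin{lemma}\label{lem:cost}
Suppose that every solution of $\Sigma$ over $\F$ passes at most $\eps T$ tests. Let $(G_1,G_2,G_3)$ be a decomposition in which $G_1$ is a sum of $k$ neurons, none of whose breaklines crosses a vertical track at a point of the window. Then $k\ge2(1-\eps)RT$.
\end{lemma}

\begin{proof}
We may assume $k<2RT$. Within the window, each breakline lies either on a vertical track or strictly between two consecutive ones. So it meets at most one of any family of disjoint bands. There are at least $W>k$ disjoint bands, and hence $G_1$ is affine on one of them.

Apply Lemmas~\ref{lem:clean} and~\ref{lem:linear}, and let $g(x)=G_1(x,0)$ for the clean decomposition. The function $g$ is continuous and piecewise linear with at most $k$ breakpoints. Write $U_c(x,0)=u_c+x\beta_c$. The vectors $u_c=U_c(0,0)$ form a solution over $\F$, which fails at least $(1-\eps)T$ tests. It suffices to find $2R$ breakpoints of $g$ in the interval of each failed test $(a,b)$.

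Let $n=n_i$ be a center of this test, and let $c=a$ for even $i$ and $c=b$ for odd $i$. Since $U_{jc}=jU_c$, we have
\begin{equation}\label{eq:piece}
g(n+j)=j\bigl(u_c+(n+j)\beta_c\bigr)\qquad\text{for }j=-4,\dots,4.
\end{equation}

Suppose first that $\beta_c\ne0$ for some $c\in\{a,b\}$. The second differences of~\eqref{eq:piece} equal $2\beta_c$. So $g$ has a breakpoint in each of the four intervals $(n+j-1,n+j+1)$ with $j\in\{-3,-1,1,3\}$. This applies to at least $R/2$ centers and gives $2R$ breakpoints.

Now suppose that $\beta_a=\beta_b=0$, and consider consecutive centers $n$ and $n+12$. Up to exchanging $a$ and $b$,
\[
g(n)=0,\qquad g(n+1)=u_a,\qquad g(n+11)=-u_b,\qquad g(n+12)=0.
\]
If $g$ had at most one breakpoint in $(n,n+12)$, then all its values there would be positive multiples of a single vector, possibly zero. The test would then be passed. Hence each of these $R$ intervals contains two breakpoints.
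\end{proof}

\subsection{Global Construction}\label{sec:global}

It remains to make an arbitrary network satisfy the hypothesis of Lemma~\ref{lem:cost} at many copies of the template. The copies are placed according to the following set.

\begin{lemma}\label{lem:sites}
Given an integer $L_0\ge2$, one can compute in time polynomial in $L_0$ a nonempty set $S\subseteq\Z^2$ with polynomially bounded coordinates, and integers $\Lambda$ and $L\ge L_0$, such that:
\begin{enumerate}[label=(\roman*),nosep]
\item for each $j$, exactly $\Lambda$ of the $j$-tracks meet $S$, each in exactly $L$ points;
\item every line that is not a track contains at most two points of $S$.
\end{enumerate}
\end{lemma}

We call the points of $S$ \emph{sites} and the tracks that meet $S$ \emph{rails}.

\begin{proof}
Let $r=\lceil\log_2L_0\rceil$. Consider all maps $\sigma\colon\{1,\dots,3r\}\to\{e_1,e_2,0\}$ that take each value $r$ times. There are at most $27^r\le27L_0^5$ of them. For integers $\lambda_i$ chosen below, let $S$ consist of the points $s_\sigma=\sum_i\lambda_i\sigma(i)$.

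Suppose that distinct $r$-element index sets have distinct $\lambda$-sums. Then $\pi_1(s_\sigma)$, $\pi_2(s_\sigma)$ and $\pi_3(s_\sigma)$ determine, and are determined by, $\sigma^{-1}(e_1)$, $\sigma^{-1}(e_2)$ and $\sigma^{-1}(0)$, respectively. This gives~(i) with $\Lambda=\binom{3r}{r}$ and $L=\binom{2r}{r}\ge2^r$.

For three distinct maps $\sigma,\sigma',\sigma''$, put $v_i=\sigma'(i)-\sigma(i)$ and $w_i=\sigma''(i)-\sigma(i)$. Their sites are collinear exactly if
\begin{equation}\label{eq:det}
\det\Bigl(\sum_i\lambda_iv_i,\ \sum_i\lambda_iw_i\Bigr)=0.
\end{equation}
We claim that if~\eqref{eq:det} holds identically in $\lambda$, then the three sites lie on a track. The coefficient of $\lambda_i^2$ shows that $\sigma(i),\sigma'(i),\sigma''(i)$ are not all different. So each nonzero pair $(v_i,w_i)$ has one of the three types $(z_i,0)$, $(0,z_i)$ and $(z_i,z_i)$, where $z_i$ is an edge vector of the triangle $e_1,e_2,0$. At least two types occur, because the maps are distinct. For indices $i,l$ of different types, the coefficient of $\lambda_i\lambda_l$ is $\pm\det(z_i,z_l)$. Hence all $z_i$ are parallel to the same edge of the triangle, which proves the claim.

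It therefore suffices to choose $\lambda$ outside the zero sets of polynomially many nonzero polynomials of degree at most two: the differences of subset sums, and those determinants~\eqref{eq:det} that do not vanish identically. Let $N$ be their number. Fix the $\lambda_i$ one at a time. At most two values of $\lambda_i$ turn a given nonzero polynomial into zero, so some value in $\{1,\dots,2N+1\}$ keeps all of them nonzero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Bring $\Sigma$ into normal form and build its template. Apply Lemma~\ref{lem:sites} with $L_0=2RT(4B+1)/\eps$. Let $\Delta$ be the largest coordinate difference between sites, and let $\Omega=20B\Delta$. The data set $D$ is the union of the translates of the template by $\Omega s$ for $s\in S$. We call $\Omega s+[-B,B]^2$ the window of $s$. These windows are disjoint. Set
\[
m=(1+\eps)\Lambda RT=\Lambda(RT+2KT).
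\]
The construction takes polynomial time. All coordinates are polynomial in $B$, and $|D|\ge B^2$.

\smallskip\noindent\emph{Part (a).} With the profiles from Lemma~\ref{lem:fit}, define
\begin{equation}\label{eq:network}
f(p)=\sum_{j=1}^3\ \sum_{i\in\pi_j(S)}g_j\bigl(\pi_j(p)-\Omega i\bigr).
\end{equation}
This is a network over $\F$ of width at most $\Lambda(RT+K)\le m-1$. Let $p=\Omega s+z$ lie in the window of $s$. For $i\ne\pi_j(s)$, the argument of $g_j$ has absolute value at least $\Omega-2B>2W+1$. Hence $f(p)=\sum_jg_j(\pi_j(z))$, and $f$ fits $D$.

\smallskip\noindent\emph{Part (b).} Let a network over $\F$ of width $M$ fit $D$. We show that $M\ge2(1-\eps)^2\Lambda RT$, so we may assume $M<2\Lambda RT$.

Suppose that the breakline of a neuron meets at least three windows. By Observation~\ref{obs:squares} and Lemma~\ref{lem:sites}(ii), the sites of all these windows lie on a unique rail. We \emph{attach} the neuron to this rail. We say that a neuron \emph{spoils} a site $s$ in either of two cases:
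\begin{itemize}[nosep]
\item it is unattached and its breakline meets the window of $s$;
\item it is attached to a rail that is a $j$-track, and its breakline crosses a $j$-track at a point of the window of $s$.
\end{itemize}
An unattached neuron spoils at most two sites. For an attached neuron, all windows along its rail meet the same $j$-tracks, and there are at most $4B+1$ of these. The breakline crosses each of them at most once. So every neuron spoils at most $4B+1$ sites, and the number of spoiled sites is at most
\[
M(4B+1)\le2\Lambda RT(4B+1)\le\eps\Lambda L.
\]
Thus at least $(1-\eps)\Lambda$ vertical rails contain an unspoiled site.

Let $s$ be such a site, and translate $\Omega s$ to the origin. For $j=1,2,3$, let $G_j$ be the sum of the neurons attached to the $j$-track through $s$. Since $s$ is unspoiled, $G_j$ is affine along every $j$-track within the window. No other neuron has a breakline meeting the window. The sum of the other neurons is therefore affine there, and we add it to $G_2$. The result is a decomposition satisfying the hypothesis of Lemma~\ref{lem:cost}. Hence at least $2(1-\eps)RT$ neurons are attached to the vertical rail through $s$.

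No neuron is attached to two rails, so
\[
M\ge2(1-\eps)^2\Lambda RT=\frac{2(1-\eps)^2}{1+\eps}\,m>(2-6\eps)m.\qedhere
\]
\end{proof}

The main theorem now follows.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both membership statements were shown in Section~\ref{sec:membership}. For $\rho<2$, fix $\eps$ with $2-6\eps\ge\rho$. Lemma~\ref{lem:gap} and Proposition~\ref{prop:main} with $\F=\R$ reduce \ETRINV{} to \Gap{\rho} under the stated restrictions. Hardness follows from Theorem~\ref{thm:etrinv}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Run the reduction with $\eps=1/18$. Then $m\ge25$, and no-instances satisfy $\wid(D)>\frac53m$. Let $H=\Omega\max_{j,s}|\pi_j(s)|+2B$. All points of $D$ lie in $[-H,H]^2$, and the network~\eqref{eq:network} vanishes wherever $x,y>H$. Put $Z=|D|$ and $Y=80\max\{H,Z+1\}$. Add the points
\[
(kY,\ Y+i)\quad\text{with label }(i\bmod2,\ 0),\qquad 1\le k\le4,\quad 0\le i\le Z+1.
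\]
They span four vertical segments. The new budget is $m'=m+Z+4$, and there are $5Z+8\le5m'$ points. For a yes-instance, adding a profile in $y$ with at most $Z+4$ breakpoints to~\eqref{eq:network} fits all of them.

For a no-instance, take any fitting network, and let $M_0$ of its neurons have breaklines meeting $[-H,H]^2$. On this square the others sum to an affine function, which can be computed from $\ReLU(x+H)$, $\ReLU(y+H)$ and $\ReLU(1)$. Hence $M_0+3>\frac53m$. By Observation~\ref{obs:squares}, applied to $(0,0)$ and two of the points $(k,1)$, each of these $M_0$ breaklines meets at most one segment. So some segment is met by at most $M_0/4$ of them. Its alternating labels require $Z$ breakpoints. The width is therefore at least
\[
M_0+Z-\tfrac14M_0>Z+\tfrac54m-\tfrac94\ge m'.\qedhere
\]
\end{proof}

\section{Algebraic Universality}\label{sec:universality}

Proposition~\ref{prop:main} holds over every subfield of $\R$. So we only need a vector system whose tests mostly fail unless $\alpha$ is available. To distinguish $\alpha$ from its conjugates, we use that a test checks a sign as well as a determinant.

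\begin{lemma}\label{lem:algebraic}
For every real algebraic $\alpha$ and every $\eps$, there is a vector system with $T$ tests that has a tame solution over $\Q(\alpha)$, while every solution over a field $\F\subseteq\R$ with $\alpha\notin\F$ passes at most $\eps T$ tests.
\end{lemma}

\begin{proof}
Let $\K=\Q(\alpha)$ have degree $n$. We first choose a generator $\omega\in(\frac12,2)$ of $\K$ whose other real conjugates are all negative. Consider the real polynomials $p$ of degree less than $n$ with $p(\alpha)\in(\frac12,2)$ and $p(\alpha')<0$ for every other real conjugate $\alpha'$ of $\alpha$. By interpolation, they form a nonempty open set. The rational $p$ for which $p(\alpha)$ does not generate $\K$ lie in finitely many proper subspaces, one for each proper subfield. Choose a rational $p$ in the open set outside these subspaces, and let $\omega=p(\alpha)$.

Extend $b_1=e_1$, $b_2=e_2$ to a $\Q$-basis $b_1,\dots,b_{2n}$ of $\K^2$. Take variables $u_1,\dots,u_{2n}$ with the equations $u_1=e_1$ and $u_2=e_2$. Via $h(b_i)=u_i$, solutions over $\F$ correspond to $\Q$-linear maps $h\colon\K^2\to\F^2$ that fix $e_1$ and $e_2$. Let $T=2^{2n+1}/\eps$ and $v_s=\sum_{i=1}^{2n}s^{2^i}b_i$. The tests are
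\[
\bigl(h(v_s),\ -h(\omega v_s)\bigr),\qquad s=1,\dots,T.
\]
Their entries are rational linear combinations of the variables. The identity map is a tame solution over $\K$.

Suppose that a solution $h$ over $\F$ passes more than $\eps T$ tests. Consider the quadratic form $q(v)=\det(h(v),h(\omega v))$ on the $\Q$-vector space $\K^2$. The polynomial $s\mapsto q(v_s)$ has degree at most $2^{2n+1}=\eps T$ and vanishes at every passed test, so it is zero. The exponents $2^i+2^l$ with $i\le l$ are distinct, and hence $q=0$.

From $q(e_1)=q(e_2)=q(e_1+e_2)=0$ we get a number $\kappa\in\F$ with $h(\omega e_i)=\kappa e_i$ for $i=1,2$. Put $h'(v)=h(\omega v)-\kappa h(v)$. Then $q(v)=\det(h(v),h'(v))$ and $h'(e_i)=0$, so
\[
0=q(v+e_i)-q(v)=\det(e_i,h'(v))\qquad\text{for }i=1,2.
\]
Thus $h'=0$. It follows that $h(p_1(\omega),p_2(\omega))=(p_1(\kappa),p_2(\kappa))$ for all rational polynomials $p_1,p_2$. In particular, $\kappa$ is a root of the minimal polynomial of $\omega$, and $h$ is injective. Every test now has the form $(w,-\kappa w)$ with $w\ne0$. Since one of them is passed, $\kappa>0$. By the choice of $\omega$, this means $\omega=\kappa\in\F$, and so $\alpha\in\F$.
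\end{proof}

The first statement of Theorem~\ref{thm:fields} follows by applying Proposition~\ref{prop:main} to this system, with $2-6\eps\ge\rho$. The second was shown in Proposition~\ref{prop:rational}.

\end{document}
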